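# Online Learning with Hidden Dependent Feedback Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Random feedback graphs are known to speed up online learning when they are independent of the losses, or when the learner is shown each graph in full. We study the scenario where neither holds. We give an algorithm and a lower bound that determine the minimax regret with $K$ experts and $T$ rounds within a factor $O(\log KT)$. They apply to every known graph distribution with self-loops, every horizon, and every rule specifying which part of the graph is shown. For independent edges and a learner who sees only her own out-neighborhood, the answer is explicit: unless an edge is almost always present, it is worth only the observations it delivers before its first failure. For the directed Erdős–Rényi graph of density $1/2$, the regret is $\widetilde\Theta(\min\{\sqrt{KT},\,T/\sqrt K+T^{2/3}\})$, so it rises to $T^{3/4}$ and then *falls* as experts are added. Showing $r$ out-neighborhoods per round lowers the worst exponent to $(r+2)/(2r+2)$. We also determine what a guarantee against dependence costs when the losses turn out to be independent of the graphs.

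## 1. Introduction

In prediction with expert advice, a learner picks one of $K$ experts in each of $T$ rounds and tries to lose little more than the best of them. How well she can do depends on what she observes. Mannor & Shamir (2011) describe her observations by a directed *feedback graph*: playing expert $i$ reveals the loss of every expert to which $i$ points.

Work on random graphs follows two lines. The first assumes that graphs and losses are independent. Side observations are then fair samples, and the learner needs to see only the edges leaving the expert she plays (Cohen et al., 2016; Kocák et al., 2016; Li et al., 2020; Esposito et al., 2022).

The second line was opened by Cortes et al. (2020). They point out that a graph and a loss vector generated by the same context are dependent, so that side observations suffer from selection bias. Their algorithm keeps sufficiently probable edges and imputes the missing losses. It receives the entire graph after every round. So do the adversarial algorithms that tolerate dependence, which need the graph to compute importance weights (Kocák et al., 2014; Alon et al., 2017).

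The entire graph is counterfactual information. In the medical example of Cortes et al., a doctor may learn which other treatments her prescription sheds light on. She will rarely learn what each of the other prescriptions would have revealed. Cohen et al. (2016) show that hidden graphs can be useless when an adversary chooses both graphs and losses. This leaves open what a *given* random graph is worth when it is both hidden and dependent on the losses.

We answer this question for every graph distribution with self-loops. The table shows the answer, up to logarithmic factors, for the directed Erdős–Rényi graph of density $1/2$. For the last entry, we know of no earlier bounds beyond $\Omega(\sqrt T)$ and the bandit bound $O(\sqrt{KT})$.

| | Graph shown | Graph hidden |
|---|---|---|
| Independent losses | $\sqrt T$ | $\sqrt T$ |
| Dependent losses | $\sqrt T$ | $\min\{\sqrt{KT},\ T/\sqrt K+T^{2/3}\}$ |

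The new rate has a simple source. Each expert that observes $j$ is a biased witness of its loss, and playing that witness more often does not reduce the bias. However, a bounded loss cannot be strongly correlated with many independent edges. Averaging $m$ *different* witnesses therefore leaves a bias of order $1/\sqrt m$, and a loss that follows the majority of their edges shows that this order is unavoidable. The learner must pay for distinct witnesses as well as for observations.

Our study has several close relatives. For a fixed graph, Kocák & Carpentier (2023) characterize the regret at all horizons by a covering program in which near-optimal experts are cheap and the others are expensive. We borrow this form and replace covering by an approximate linear-span condition. The duality behind that condition is the one used by Donoho (1994) to estimate linear functionals. For convex model classes, such as ours when the graph distribution is known, Foster et al. (2022) relate the minimax regret to the decision-estimation coefficient. That coefficient optimizes over entire models and does not by itself identify the rates above. Finally, our trade-off between independent and dependent instances is of the type found by Hadiji (2019) for unknown smoothness and by Liu et al. (2024) for causal bandits.

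Section 2 describes the scenario and Section 3 the algorithm. Section 4 gives the matching bounds and the trade-off. Section 5 evaluates them for independent edges, for unknown correlations between edges, and for partial disclosure. The proofs are in the appendices.

## 2. Learning Scenario

Let $K,T\ge2$. Let $\mathcal P$ be a distribution over directed graphs on $[K]$ with self-loops at all vertices. We write $N_G(i)$ for the out-neighborhood of $i$ and $x_{ij}$ for the indicator of the edge $(i,j)$. We set $p_{ij}=\mathbb E[x_{ij}]$ and $\bar p_{ij}=1-p_{ij}$. Functions of $G$ are regarded as functions on the support of $\mathcal P$.

An *instance* is a distribution of pairs $(G,\ell)$, with $\ell\in[0,1]^K$, whose graph marginal is $\mathcal P$. It is *independent* if $G$ and $\ell$ are independent. The pairs $(G_t,\ell_t)$ are drawn i.i.d. from an unknown instance. The learner knows $\mathcal P$, except where stated. Theorem 4(b) shows what is lost if she knows only the $p_{ij}$.

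The learner has a finite set $\mathcal A$ of actions. Action $a$ plays an expert $i(a)$, and every expert has at least one action. Action $a$ also has a *view* $V_a(G)$, a function of the graph that determines $N_G(i(a))$. In round $t$, before seeing anything about $(G_t,\ell_t)$, she chooses $A_t$ and incurs the loss of $I_t=i(A_t)$. She then observes $V_{A_t}(G_t)$ and the losses of the experts in $N_{G_t}(I_t)$. Three cases are of particular interest.

- **Local view:** $\mathcal A=[K]$ and $V_i(G)=N_G(i)$.
- **Full view:** $\mathcal A=[K]$ and $V_i(G)=G$, as in Cortes et al. (2020).
- **$r$-row view:** an action is a pair $(i,B)$ with $i\in B\subseteq[K]$ and $|B|\le r$. It plays $i$ and shows $(N_G(k))_{k\in B}$. Losses are still observed only on $N_G(i)$.

The pseudo-regret is
$$R_T=\max_{j\in[K]}\mathbb E\Big[\sum_{t=1}^T\ell_t(I_t)-\ell_t(j)\Big].$$
We denote by $R_T^*$ its minimax value over all instances, and by $R_T^{\rm ind}$ its minimax value over independent instances. Constants in $O$, $\Omega$ and $\Theta$ are universal.

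## 3. Algorithm

We call our algorithm EXP-HDG, for *exponential weights with hidden dependent graphs*. It cannot compute the probability of observing a loss in the realized graph. Instead, it assigns to each action a weight computable from that action's view, so that the weights sum to nearly one on a typical graph.

An *allocation* is a vector $n\in[0,\infty)^{\mathcal A}$ of numbers of plays. We write $n(S)=\sum_{a:\,i(a)\in S}n_a$, $n(j)=n(\{j\})$ and $|n|=n([K])$.

**Definition 1.** A *weighting* for expert $j$ is a family $w=(w_a)_{a\in\mathcal A}$ of real functions of $G$ such that $w_a$ depends only on $V_a(G)$ and vanishes when $j\notin N_G(i(a))$. Its bias and variance are
$$b(w)=\mathbb E\Big|1-\sum_a w_a(G)\Big|,\qquad v(w,n)=\sum_a\frac{\mathbb E[w_a(G)^2]}{n_a},$$
with $0/0=0$ and $c/0=\infty$ for $c>0$. The allocation $n$ *$\varepsilon$-spans* $j$ if some weighting for $j$ has $b(w)\le\varepsilon$ and $v(w,n)\le\varepsilon^2$.

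Weights may be negative, so one witness can cancel the bias of another. The complexity of the problem is given by
$$C(\varepsilon)=\max_{\emptyset\ne S\subseteq[K]}\ \min\big\{\varepsilon\,n(S)+n(S^c):\ n\ \varepsilon\text{-spans every }j\in S\big\},$$
$$\Gamma_T=\inf_{\varepsilon>0}\big(\varepsilon T+C(\varepsilon)\big).$$
The minimum exists by compactness. For $\varepsilon\ge1$, the zero weighting gives $C(\varepsilon)=0$, so $\Gamma_T\le T$.

If $C(\varepsilon)\le\varepsilon T$, every nonempty $S$ has a *design*: an allocation $n^S$ and weightings $w^{S,j}$, $j\in S$, with
$$n^S(S)\le T,\qquad n^S(S^c)\le\varepsilon T,\qquad b(w^{S,j})\le\varepsilon,\qquad v(w^{S,j},n^S)\le\varepsilon^2.\tag{1}$$

A design may concentrate on experts to which exponential weights gives little mass. The algorithm therefore pours designs into the exponential-weights distribution, and changes design whenever an expert is full.

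> **ALGORITHM 1: EXP-HDG**
>
> **Parameters:** $T$, $\varepsilon$, designs satisfying (1), and $\eta=1/(\varepsilon T)$.
>
> **for** $t\in[T]$ **do**
> 1. Let $\pi_t(j)\propto\exp\big(-\eta\sum_{s<t}\widehat\ell_s(j)\big)$.
> 2. Start from the allocation $m=0$. As $u$ runs from $0$ to $1$, let $S(u)=\{j:m(j)<\pi_t(j)\}$ and increase $m$ at rate $n^{S(u)}/T$. Let $\tau_j$ be the time at which $j$ leaves $S(u)$, or $1$ if it never does.
> 3. For each $j$ with $m(j)<\pi_t(j)$, add the missing mass to one of its actions. Draw $A_t\sim q_t=m/|m|$.
> 4. For each $j$, set
> $$w^j=\frac1{\tau_j}\int_0^{\tau_j}w^{S(u),j}\,du,\qquad\sigma_j=\min\Big\{1,\frac{2\varepsilon}{\tau_j}\Big\},\qquad X_j=\frac{\ell_t(j)\,w^j_{A_t}(G_t)}{q_t(A_t)}.$$
> 5. Set $\widehat\ell_t(j)=X_j\,\mathbb I\{|X_j|\le1/\eta\}-\sigma_j$ if $\sigma_j<1$, and $\widehat\ell_t(j)=0$ otherwise.

The sets $S(u)$ decrease, so each round uses at most $K$ designs. By Definition 1, $X_j$ can be computed from the learner's observations.

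## 4. Theoretical Guarantees

**Theorem 1.** *Let $1/T\le\varepsilon\le1$. With designs satisfying (1),* EXP-HDG *has pseudo-regret*
$$R_T\le\varepsilon T\big(\log K+3+20\log(e/\varepsilon)\big).$$
*Consequently, $R_T^*=O(\Gamma_T\log KT)$. The bound also holds if the graphs are i.i.d. and an adversary chooses $\ell_t$ after seeing $G_t$ and all earlier rounds.*

There is no additive term polynomial in $K$, so the bound remains informative when the experts outnumber the rounds. For a fixed graph and $\varepsilon\le1/2$, spanning $j$ amounts to playing its in-neighbors $\Omega(\varepsilon^{-2})$ times. This is essentially the constraint of Kocák & Carpentier (2023).

### 4.1. Sketch of the Pseudo-regret Analysis

Mass overflows from $\pi_t$ only through plays outside $S(u)$, so exploration costs at most $\varepsilon$ per round. Expert $j$ is served by every design used before time $\tau_j$. By convexity, its averaged weighting has bias at most $\varepsilon$ and variance $O(\varepsilon^2T/\tau_j)$. The experts that are full by time $u$ have $\pi_t$-mass at most $u$, so averaging $1/\tau_j$ costs only a logarithm. Appendix A.2 gives the details.

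### 4.2. Lower Bound

**Theorem 2.** *For every $\mathcal P$, every family of views and every $T$, we have $R_T^*\ge\Gamma_T/602$.*

If the learner's expected allocation fails to span $j$, duality supplies a function of the graph whose mean is large but which is nearly invisible in her views. Subtracting this function from the mean loss of $j$ makes $j$ the best expert without her noticing. Only i.i.d. instances with binary losses are needed.

### 4.3. The Cost of Guarding Against Dependence

A learner may not know whether the losses depend on the graphs. The function $C$ also measures what protection costs when they do not.

**Theorem 3.** *Suppose each expert has one action, as in the local and full views.*

*(a) Let $\varepsilon\le1/2$. An algorithm with pseudo-regret at most $\varepsilon T/100$ on every instance has pseudo-regret at least $(C(2\varepsilon)-16\sqrt T)/82$ on some independent instance.*

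*(b) Let $\varepsilon\le1/4$ and $C(\varepsilon)\le\varepsilon T$. Some algorithm has pseudo-regret $O(\varepsilon T\log KT)$ on every instance and $O\big((R_T^{\rm ind}+C(\varepsilon))\log KT\big)$ on independent instances.*

We have $R_T^{\rm ind}=\Omega(\sqrt T)$ even with full information. Also, $C(\varepsilon)>\varepsilon T$ forces $\Gamma_T\ge\varepsilon T$, because $C$ is nonincreasing. Theorems 2 and 3 therefore describe all achievable pairs of guarantees, up to a logarithmic factor in each.

## 5. Explicit Rates

### 5.1. Independent Edges

Consider the local view. Define two effective numbers of observations of expert $j$:
$$H_j^\varepsilon(n)=\sum_{i:\ \bar p_{ij}\le\varepsilon}n_i,\qquad M_j^\varepsilon(n)=H_j^\varepsilon(n)+\sum_{i:\ \bar p_{ij}>\varepsilon}p_{ij}\min\Big\{n_i,\frac1{\bar p_{ij}}\Big\}.$$
For $F\in\{H,M\}$, define $C_F(\varepsilon)$ as $C(\varepsilon)$, with the spanning constraint replaced by $F_j^\varepsilon(n)\ge\varepsilon^{-2}$. For each $S$, this is a linear program of size polynomial in $K$. Let
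$$\Gamma_T^F=\min\Big\{T,\ \inf_{0<\varepsilon\le1}\big(\varepsilon T+C_F(\varepsilon)\big)\Big\}.$$

**Theorem 4.** *Consider the local view and any matrix $(p_{ij})$ with unit diagonal.*

*(a) If the edges are independent, then $\Gamma_T^M/8\le\Gamma_T\le2\Gamma_T^M$. Designs attaining this rate are computable in polynomial time.*

*(b) If the learner knows only $(p_{ij})$, the minimax pseudo-regret over all graph distributions and instances with these edge probabilities is $\Omega(\Gamma_T^H)$ and $O(\Gamma_T^H\log KT)$.*

The count $H$ accepts an edge toward $N$ observations if its probability is at least $1-1/\sqrt N$. Up to logarithms, this is the basic threshold of Cortes et al. (2020). Part (b) shows that it is optimal when the graph is hidden and its correlations are unknown.

Part (a) identifies what independence between edges adds. For integer $n_i$, the term $p_{ij}\min\{n_i,1/\bar p_{ij}\}$ is within a constant factor of $\sum_{k=1}^{n_i}p_{ij}^k$. This is the expected number of observations the edge delivers before it first fails. The interpretation can be used literally, without knowing the edge probabilities.

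**Proposition 1.** *Suppose the edges are independent, and fix any algorithm and any expert $j$. Keep $\ell_t(j)$ if the edge $(I_t,j)$ was present in every round $s\le t$ with $I_s=I_t$. Let $N_t$ be the number of values kept by time $t$ and $\widehat\mu_t$ their average. With probability at least $1-2\delta$, for all $t\le T$ with $N_t\ge1$,*
$$\big|\widehat\mu_t-\mathbb E[\ell(j)]\big|\le2\sqrt{\log(2T/\delta)/N_t}.$$

### 5.2. Erdős–Rényi Graphs

**Corollary 1.** *Let each directed edge $(i,j)$, $i\ne j$, be present independently with probability $p\in(0,1)$, and let $\bar p=1-p$. With the local view,*
$$\Gamma_T=\Theta\left(\min\left\{\sqrt{KT},\ \ \sqrt T+\bar pT,\ \ T\sqrt{\frac{\bar p}{pK}}+\Big(\frac{T^2}{p}\Big)^{1/3}\right\}\right).$$
*For the undirected Erdős–Rényi graph, $\Gamma_T\le4\sqrt{T/p}$.*

For directed graphs with $p=1/2$, there are three regimes.

| Number of experts | $K\le T^{1/2}$ | $T^{1/2}\le K\le T^{2/3}$ | $K\ge T^{2/3}$ |
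|---|---|---|---|
| Order of $\Gamma_T$ | $\sqrt{KT}$ | $T/\sqrt K$ | $T^{2/3}$ |

In the first regime, seeing half of all losses in every round does not improve on the bandit rate. In the second, adding experts lowers the regret, because even a bad expert is a new witness. The undirected graph is easier because playing $j$ reveals who would have observed it.

Theorem 3 gives a further separation for $p=1/2$ and $K=\lceil T^{1/3}\rceil$. Every algorithm with pseudo-regret $\widetilde O(\sqrt T)$ on independent instances suffers $\widetilde\Omega(T^{5/6})$ on some dependent instance, although the minimax rate is $T^{2/3}$ (Appendix B.3).

### 5.3. Showing Part of the Graph

**Theorem 5.** *For the directed Erdős–Rényi graph with $p=1/2$ and the $r$-row view with $r\ge2$,*
$$\Omega(2^{-r})\le\frac{\Gamma_T}{\min\big\{\sqrt{KT},\ T^{\frac{r+2}{2r+2}}\big\}}\le O(\sqrt r).$$

Together with Corollary 1, this gives the worst exponents $\frac34,\frac23,\frac58,\frac35,\dots$ for $r=1,2,3,4,\dots$, when $K$ is polynomial in $T$. No fixed number of rows recovers the $\widetilde O(\sqrt T)$ rate of the full view, but $\lceil\log T\rceil$ rows do. The proof reduces to an extremal problem for low-degree polynomials, in the spirit of approximate inclusion-exclusion (Linial & Nisan, 1990).

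## 6. Conclusion

We determined, within one logarithmic factor, the minimax regret of learning with feedback graphs that depend on the losses and are only partly shown. Dependence and hiding can each be harmless alone and costly together. Their combination limits how much any unreliable witness can teach, which produces new exponents and a regret that is not monotone in the number of experts.

Our results assume self-loops and concern worst-case rates. The optimal regret for independent edges with *unknown* probabilities remains open. Proposition 1 supplies confidence intervals for that problem, but the cost of finding good witnesses remains to be determined.

## References

Alon, N., Cesa-Bianchi, N., Gentile, C., Mannor, S., Mansour, Y., and Shamir, O. Nonstochastic multi-armed bandits with graph-structured feedback. *SIAM J. Comput.*, 46(6), 2017.

Cohen, A., Hazan, T., and Koren, T. Online learning with feedback graphs without the graphs. In *ICML*, 2016.

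Cortes, C., DeSalvo, G., Gentile, C., Mohri, M., and Zhang, N. Online learning with dependent stochastic feedback graphs. In *ICML*, 2020.

Donoho, D. L. Statistical estimation and optimal recovery. *Ann. Statist.*, 22(1), 1994.

Esposito, E., Fusco, F., van der Hoeven, D., and Cesa-Bianchi, N. Learning on the edge: Online learning with stochastic feedback graphs. In *NeurIPS*, 2022.

Foster, D. J., Rakhlin, A., Sekhari, A., and Sridharan, K. On the complexity of adversarial decision making. In *NeurIPS*, 2022.

Hadiji, H. Polynomial cost of adaptation for X-armed bandits. In *NeurIPS*, 2019.

Kocák, T. and Carpentier, A. Online learning with feedback graphs: The true shape of regret. In *ICML*, 2023.

Kocák, T., Neu, G., Valko, M., and Munos, R. Efficient learning by implicit exploration in bandit problems with side observations. In *NIPS*, 2014.

Kocák, T., Neu, G., and Valko, M. Online learning with Erdős–Rényi side-observation graphs. In *UAI*, 2016.

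Lattimore, T. and Szepesvári, C. *Bandit Algorithms*. Cambridge University Press, 2020.

Li, S., Chen, W., Wen, Z., and Leung, K.-S. Stochastic online learning with probabilistic graph feedback. In *AAAI*, 2020.

Linial, N. and Nisan, N. Approximate inclusion-exclusion. *Combinatorica*, 10(4), 1990.

Liu, Z., Attias, I., and Roy, D. M. Causal bandits: The Pareto optimal frontier of adaptivity, a reduction to linear bandits, and limitations around unknown marginals. In *ICML*, 2024.

Mannor, S. and Shamir, O. From bandits to experts: On the value of side-observations. In *NIPS*, 2011.

O'Donnell, R. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

Szarek, S. J. On the best constants in the Khinchin inequality. *Studia Math.*, 58, 1976.

## A. Proofs for Section 4

### A.1. Properties of Spanning

**Lemma 1.**

*(i) If $n$ $\varepsilon$-spans $j$ and $\varepsilon'\ge\varepsilon$, then $(\varepsilon/\varepsilon')^2n$ $\varepsilon'$-spans $j$ with the same weighting. Hence $C$ is nonincreasing.*

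*(ii) Playing one action of $j$ a total of $\varepsilon^{-2}$ times $\varepsilon$-spans $j$. Hence $C(\varepsilon)\le K/\varepsilon$.*

*(iii) If $\varepsilon\le1/2$ and $n$ $\varepsilon$-spans $j$, then $|n|\ge1/(4\varepsilon^2)$. Hence $C(\varepsilon)\ge1/(4\varepsilon)$ for such $\varepsilon$, and $\Gamma_T\ge\sqrt T/2$.*

*Proof.* Part (i) follows from $v(w,\lambda n)=v(w,n)/\lambda$. For (ii), give weight $1$ to that action, which the self-loop permits. For (iii), Cauchy–Schwarz gives $1/2\le\sum_a\mathbb E[w_a]\le\sqrt{v(w,n)|n|}$. The bound on $\Gamma_T$ follows by treating $\varepsilon\le1/2$ and $\varepsilon>1/2$ separately. □

Fix $j$. For a function $f$ of the graph, define
$$\Pi_af=\mathbb I\{j\in N_G(i(a))\}\,\mathbb E[f\mid V_a],\qquad J_n(f)=\sum_an_a\,\mathbb E[(\Pi_af)^2].$$

**Lemma 2.** *If $|f|\le1$ and $v(w,n)<\infty$, then*
$$\mathbb E[f]\le b(w)+\sqrt{v(w,n)J_n(f)}.\tag{2}$$
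*If $n$ does not $\varepsilon$-span $j$, some $f$ satisfies $|f|\le1$, $\mathbb E[f]\ge\varepsilon$ and $J_n(f)\le1$.*

*Proof.* Let $W$ be the vector space of weightings with finite $v(w,n)$. For $w\in W$,
$$\sum_a\mathbb E[fw_a]=\sum_a\mathbb E[w_a\Pi_af]\le\sqrt{v(w,n)J_n(f)},$$
with equality when $w$ is a positive multiple of $(n_a\Pi_af)_a\in W$. Also, $b(w)=\max_{|f|\le1}\mathbb E[f(1-\sum_aw_a)]$. These two facts give (2).

The set $\{|f|\le1\}$ is compact and convex, so the minimax theorem gives
$$\inf_{w\in W}\big(b(w)+\sqrt{v(w,n)}\big)=\max_{|f|\le1}\Big(\mathbb E[f]+\inf_{w\in W}\Big(\sqrt{v(w,n)}-\sum_a\mathbb E[fw_a]\Big)\Big).$$
The inner infimum is $0$ if $J_n(f)\le1$ and $-\infty$ otherwise. If $n$ does not $\varepsilon$-span $j$, the left side is at least $\varepsilon$. □

### A.2. Proof of Theorem 1

Fix a round. Let $\mathbb E_t$ denote expectation given the earlier rounds, and let $\mu_t=\mathbb E_t[\ell_t]$. We use only that, given those rounds, $G_t\sim\mathcal P$ and $A_t$ is independent of $(G_t,\ell_t)$.

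*The filling step.* By (1), mass is placed on the experts of $S(u)$ at total rate at most $1$. An expert that has left $S(u)$ has received $\pi_t(j)$ of this mass. Therefore
$$\pi_t\{j:\tau_j\le u\}\le u\qquad(0\le u<1).$$
In particular, $\tau_j>0$, and $S(u)$ is nonempty for $u<1$. Under $j\sim\pi_t$, the time $\tau_j$ stochastically dominates a uniform variable. Hence
$$\sum_j\pi_t(j)\sigma_j\le\int_0^1\min\{1,2\varepsilon/u\}\,du\le2\varepsilon\log(e/\varepsilon).\tag{3}$$

Mass is placed outside $S(u)$ at rate at most $\varepsilon$. After Step 3 we thus have $m(j)\ge\pi_t(j)$ for all $j$, and $1\le|m|\le1+\varepsilon$. It follows that
$$\mathbb E_t[\ell_t(I_t)]\le\langle\pi_t,\mu_t\rangle+\varepsilon.\tag{4}$$

*The estimates.* Let $\bar n=\tau_j^{-1}\int_0^{\tau_j}n^{S(u)}du$. The function $b$ is convex and $v$ is jointly convex, so $b(w^j)\le\varepsilon$ and $v(w^j,\bar n)\le\varepsilon^2$. Since $q_t\ge\tau_j\bar n/(2T)$ coordinatewise, we get $\eta\,v(w^j,q_t)\le2\varepsilon/\tau_j$. In particular, $w_a^j=0$ whenever $q_t(a)=0$.

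Suppose $\sigma_j<1$. Then $\mathbb E_t[X_j]=\mathbb E_t[\ell_t(j)\sum_aw_a^j(G_t)]$ is within $\varepsilon$ of $\mu_t(j)$, and $\eta\,\mathbb E_t[X_j^2]\le\sigma_j$. Truncation at $1/\eta$ changes the mean by at most $\eta\,\mathbb E_t[X_j^2]$. Using $\eta\le1$, we obtain
$$\mu_t(j)-\varepsilon-2\sigma_j\le\mathbb E_t[\widehat\ell_t(j)]\le\mu_t(j)+\varepsilon,\qquad\eta\,\mathbb E_t[\widehat\ell_t(j)^2]\le4\sigma_j,\qquad\eta\,\widehat\ell_t(j)\ge-2.\tag{5}$$
These inequalities also hold when $\sigma_j=1$, since then $\widehat\ell_t(j)=0$.

*The regret.* For $y\ge-2$, we have $e^{-y}\le1-y+2y^2$. Telescoping the logarithm of the total weight gives, for every expert $k$,
$$\sum_t\big(\langle\pi_t,\widehat\ell_t\rangle-\widehat\ell_t(k)\big)\le\frac{\log K}{\eta}+2\eta\sum_t\sum_j\pi_t(j)\widehat\ell_t(j)^2.$$
Taking expectations and applying (3), (4) and (5),
$$R_T\le\varepsilon T\log K+3\varepsilon T+10T\cdot2\varepsilon\log(e/\varepsilon).$$

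Finally, let $\varepsilon=2\Gamma_T/T$, which is at least $T^{-1/2}$ by Lemma 1(iii). If $\varepsilon>1$, the claim on $R_T^*$ is trivial. Otherwise, choose $\varepsilon_0$ with $\varepsilon_0T+C(\varepsilon_0)\le2\Gamma_T$. Then $\varepsilon\ge\varepsilon_0$ and $C(\varepsilon)\le C(\varepsilon_0)\le\varepsilon T$, so designs exist and $R_T^*=O(\Gamma_T\log KT)$. □

### A.3. Proof of Theorem 2

Fix $\varepsilon\le1/2$, a set $S$ and an expert $i^*\in S$. Let $\Delta=\varepsilon/8$. In the instance $\mathcal D_0$, the losses are Bernoulli variables, independent of each other and of $G$. Their means are $1/2-\Delta$ for $i^*$, $1/2$ on $S\setminus\{i^*\}$, and $1$ outside $S$.

**Lemma 3.** *Suppose an algorithm has pseudo-regret at most $\varepsilon T/100$ on every instance. Let $n$ be its vector of expected action counts under $\mathcal D_0$, and $R_0$ its pseudo-regret there. Then $n$ $\varepsilon$-spans every $j\in S\setminus\{i^*\}$, and*
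$$\varepsilon\,n(S\setminus\{i^*\})+4\,n(S^c)\le8R_0,\qquad1/\varepsilon\le2\sqrt T.\tag{6}$$

*Proof.* The first inequality in (6) follows from the gaps of $\mathcal D_0$.

Suppose $n$ does not $\varepsilon$-span some $j\in S\setminus\{i^*\}$, and take $f$ from Lemma 2. Define $\mathcal D_1$ by changing only the loss of $j$: given $G$, it is Bernoulli with mean $1/2-f(G)/4$. Its mean is now at most $1/2-2\Delta$, so $i^*$ has gap at least $\Delta$.

The view $V_a$ has the same law in both instances. Given $V_a$, the other losses have the same law in both and are independent of $\ell(j)$. For $|d|\le1/4$,
$$\mathrm{kl}(\tfrac12,\tfrac12-d)=-\tfrac12\log(1-4d^2)\le\tfrac83d^2.$$
One play of $a$ therefore contributes at most $\mathbb E[(\Pi_af)^2]/6$ to the divergence. By the chain rule, the laws $\mathbb P_0,\mathbb P_1$ of the learner's history satisfy $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le J_n(f)/6\le1/6$.

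The Bretagnolle–Huber inequality states that $\mathbb P_0(E)+\mathbb P_1(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P_0\|\mathbb P_1)}$ for every event $E$ (Lattimore & Szepesvári, 2020, Theorem 14.2). Let $E$ be the event that $i^*$ is played at most $T/2$ times. The two pseudo-regrets then sum to at least
$$\frac{\Delta T}{4}e^{-1/6}>\frac{\varepsilon T}{50},$$
a contradiction.

For the last claim, apply the spanning conclusion to $S=\{1,2\}$ and use Lemma 1(iii) with $|n|=T$. □

Let $R$ be the worst-case pseudo-regret of an algorithm. It is positive, since otherwise (6) would hold for arbitrarily small $\varepsilon$. Put $\varepsilon=100R/T$. If $\varepsilon>1/2$, then $\Gamma_T\le T<200R$.

Otherwise, for each $S$, take $n$ from Lemma 3 and add $\varepsilon^{-2}$ plays of one action of $i^*$. The result $\varepsilon$-spans all of $S$. By (6), its cost is at most $\varepsilon T+2R+1/\varepsilon\le5\varepsilon T+2R$. Thus $\Gamma_T\le6\varepsilon T+2R=602R$. □

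### A.4. Proof of Theorem 3

**(a)** Take $S$ attaining $C(2\varepsilon)$, any $i^*\in S$, and $n$ from Lemma 3. Plays of $i^*$ cause no regret under $\mathcal D_0$, so we must show that few of them are needed. Let $N=|n|-n_{i^*}$. Obtain $n'$ from $n$ by setting $n'_{i^*}=4\varepsilon^{-2}+4N$.

Fix $j\in S\setminus\{i^*\}$ and a weighting $w$ by which $n$ $\varepsilon$-spans $j$. Let $h=1-\sum_{i\ne i^*}w_i$. Since $\sum_{i\ne i^*}\|w_i\|_2\le\varepsilon\sqrt N$, we have $\mathbb E[h^2]\le2+2\varepsilon^2N$.

On the event $j\in N_G(i^*)$, replace $w_{i^*}$ by a conditional median of $h$ given $V_{i^*}$. Medians minimize absolute error, so the bias does not increase. The square of a median is at most twice the second moment. The new weight therefore has second moment at most $4+4\varepsilon^2N=\varepsilon^2n'_{i^*}$, and the new variance is at most $2\varepsilon^2$.

Hence $n'$ $2\varepsilon$-spans $j$. It also $2\varepsilon$-spans $i^*$, by Lemma 1(ii). From (6),
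$$C(2\varepsilon)\le8/\varepsilon+10\varepsilon N+n(S^c)\le16\sqrt T+82R_0.$$

**(b)** Let $T_0=\lceil C(\varepsilon)/\varepsilon\rceil$, so that $1/(4\varepsilon^2)\le T_0\le T$ and $\varepsilon T_0\ge1$. Put $\beta=\varepsilon\sqrt{2\log T}\ge\varepsilon$ and $L=\log K+3+20\log(e/\varepsilon)=O(\log KT)$. The algorithm has three phases.

1. Run EXP-HDG with horizon $T_0$. Let $\rho$ be the empirical distribution of the experts played, and $\widehat v$ the average loss incurred.
2. Start a fresh algorithm whose pseudo-regret on independent instances is at most $2R_T^{\rm ind}$. Stop it if, after $s$ steps, its total loss exceeds $s\widehat v+3\beta T$.
3. Draw all remaining plays from $\rho$.

Let $\mu$ be the mean loss vector, $\mu^*$ its minimum, and $g=\langle\rho,\mu\rangle-\mu^*\ge0$. Theorem 1 gives $\mathbb E[g]\le\varepsilon L$. Phase 1 thus costs at most $(C(\varepsilon)+1)L$.

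Let $\mathcal E$ be the event that $|\widehat v-\langle\rho,\mu\rangle|\le\beta$ and that all partial sums of $\ell_t(I_t)-\mu(I_t)$ in Phase 2 have absolute value at most $\beta T$. The maximal Azuma–Hoeffding inequality gives $\mathbb P(\mathcal E^c)\le4e^{-2\beta^2T_0}\le4/T$.

On $\mathcal E$, the gaps of the experts played in Phase 2 sum to at most $Tg+5\beta T+1$. Phase 3 costs at most $Tg$ in conditional expectation. This proves the bound for all instances.

On an independent instance, Phase 2 costs at most $2R_T^{\rm ind}$. On $\mathcal E$, it is stopped only if its sum of gaps exceeds $\beta T$. Consider the event that an unstopped run exceeds this level. This event is independent of Phase 1 and, by Markov's inequality, has probability at most $2R_T^{\rm ind}/(\beta T)$. Phase 3 therefore costs at most
$$T\,\mathbb E[g]\cdot\frac{2R_T^{\rm ind}}{\beta T}+4\le2LR_T^{\rm ind}+4.\qquad\square$$

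## B. Proofs for Section 5

When $j$ is fixed, we abbreviate $x_{ij},p_{ij},\bar p_{ij}$ to $x_i,p_i,\bar p_i$.

### B.1. Proof of Theorem 4

**Lemma 4.** *Assume independent edges and the local view.*

*(i) If $M_j^\varepsilon(n)\ge\varepsilon^{-2}$, then $n$ $2\varepsilon$-spans $j$.*

*(ii) If $\varepsilon\le1/8$ and $n$ $\varepsilon$-spans $j$, then $M_j^{8\varepsilon}(n)\ge(8\varepsilon)^{-2}$.*

*Proof.* (i) One of the two sums defining $M_j^\varepsilon(n)$ has value $N\ge1/(2\varepsilon^2)$. If it is the first, take
$$w_i=\frac{n_ix_i}{N}\,\mathbb I\{\bar p_i\le\varepsilon\}.\tag{7}$$
Then $b(w)\le\varepsilon$ and $v(w,n)\le1/N$.

If it is the second, let $m_i=\min\{n_i,1/\bar p_i\}$ when $\bar p_i>\varepsilon$, and $m_i=0$ otherwise. Take $w_i=m_ix_i/N$. The sum of these weights has mean one, so
$$b(w)^2\le\sum_i\frac{m_i^2p_i\bar p_i}{N^2}\le\frac1N,\qquad v(w,n)=\sum_i\frac{m_i^2p_i}{n_iN^2}\le\frac1N.$$

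(ii) Let $w$ be a spanning weighting, and condition on $x=(x_i)_{i\in[K]}$. The other edges leaving $i$ are independent of $x$, so $\mathbb E[w_i\mid x]=c_ix_i$ for some constant $c_i$. Jensen's inequality gives
$$\mathbb E\Big|1-\sum_ic_ix_i\Big|\le\varepsilon,\qquad\sum_i\frac{c_i^2p_i}{n_i}\le\varepsilon^2.\tag{8}$$

For an independent copy $x'$ of $x$, we get $\mathbb E|\sum_ic_i(x_i-x_i')|\le2\varepsilon$. Each $x_i-x_i'$ is distributed as a uniform sign times an independent Bernoulli variable $z_i$ of mean $2p_i\bar p_i$. Khinchin's inequality states that $\mathbb E|\sum_i\pm a_i|\ge\|a\|_2/\sqrt2$ for independent uniform signs (Szarek, 1976). Thus $Z=\sum_ic_i^2z_i$ satisfies $\mathbb E\sqrt Z\le3\varepsilon$.

Write $\sqrt Z=\sum_ic_i^2z_i/\sqrt Z$ and $Z_{-i}=Z-c_i^2z_i$. Omitting indices with $c_i=0$, independence and Jensen's inequality give
$$3\varepsilon\ge\sum_i2p_i\bar p_ic_i^2\ \mathbb E\Big[\frac1{|c_i|+\sqrt{Z_{-i}}}\Big]\ge\sum_i\frac{2p_i\bar p_ic_i^2}{|c_i|+3\varepsilon}.\tag{9}$$

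Let $M=M_j^{8\varepsilon}(n)$. We bound $\sum_i|c_i|p_i$ over three groups of indices.

- Indices with $\bar p_i\le8\varepsilon$ or $n_i\le1/\bar p_i$. Here $\sum p_in_i\le M$. By (8) and Cauchy–Schwarz, they contribute at most $\varepsilon\sqrt M$.
- Other indices with $|c_i|\le3\varepsilon$. Here $\sum p_i/\bar p_i\le M$, and (9) gives $\sum p_i\bar p_ic_i^2\le9\varepsilon^2$. They contribute at most $3\varepsilon\sqrt M$.
- The remaining indices. Here (9) gives $\sum p_i\bar p_i|c_i|\le3\varepsilon$. Since $\bar p_i>8\varepsilon$, they contribute at most $3/8$.

By (8), $\sum_ic_ip_i\ge7/8$. Hence $4\varepsilon\sqrt M\ge1/2$. □

**Part (a).** Lemma 4 gives $C(2\varepsilon)\le2C_M(\varepsilon)$, and $C_M(8\varepsilon)\le8C(\varepsilon)$ for $\varepsilon\le1/8$. For $\varepsilon>1/8$, we have $\Gamma_T^M\le T\le8\varepsilon T$. The comparison follows. A design is obtained by solving the linear program, using the explicit weights of Lemma 4(i), and rescaling by Lemma 1(i).

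**Part (b).** If $H_j^\varepsilon(n)\ge\varepsilon^{-2}$, the weights (7) satisfy $b\le\varepsilon$ and $v\le\varepsilon^2$ under every graph distribution with the given marginals. The proof of Theorem 1, with these designs and $\Gamma_T^H$ in place of $\Gamma_T$, gives the upper bound.

For the lower bound, let $U_1,\dots,U_K$ be independent and uniform on $[0,1]$. Consider the graph with $x_{ij}=\mathbb I\{U_j\le p_{ij}\}$. Suppose $n$ $\varepsilon$-spans $j$, with $\gamma=2\varepsilon\le1$. Take $f=\mathbb P(U_j>1-\gamma\mid G)$, which has mean $\gamma$. Since the columns are independent, for $p_i>0$ we have
$$\mathbb E[(\Pi_if)^2]=\frac{(\gamma-\bar p_i)_+^2}{p_i}\le\gamma^2\,\mathbb I\{\bar p_i\le\gamma\}.$$
Inequality (2) forces $J_n(f)\ge1$, so $H_j^\gamma(n)\ge\gamma^{-2}$. Thus $C_H(2\varepsilon)\le2C(\varepsilon)$ and $\Gamma_T^H\le2\Gamma_T$ for this distribution. Theorem 2 concludes the proof. □

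### B.2. Proof of Proposition 1

Let $\mu=\mathbb E[\ell(j)]$. For $p_i>0$, let $\beta_i=\mathbb E[\ell(j)\mid x_i=1]-\mu$. Edges with $p_i=0$ deliver nothing, and edges with $p_i=1$ have $\beta_i=0$. Sums over $i$ below run over the other edges.

The variables $(x_i-p_i)/\sqrt{p_i\bar p_i}$ are orthonormal. Bessel's inequality gives
$$\sum_i\frac{p_i}{\bar p_i}\beta_i^2\le\operatorname{Var}(\ell(j))\le\frac14.$$

Generate the process from independent i.i.d. tapes of pairs $(G,\ell)$, one per expert, with the $k$th play of $i$ reading the $k$th entry of its tape. Let $Y_i$ be the number of initial entries of tape $i$ that contain the edge $(i,j)$. The $Y_i$ are independent geometric variables. Since $\beta_i^2\le1$,
$$\mathbb E\big[e^{\beta_i^2Y_i}\big]=\Big(1-\frac{p_i}{\bar p_i}\big(e^{\beta_i^2}-1\big)\Big)^{-1}\le\Big(1-\frac{2p_i\beta_i^2}{\bar p_i}\Big)^{-1}\le e^{4p_i\beta_i^2/\bar p_i}.$$
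The product of these bounds is at most $e$. With probability at least $1-\delta$, therefore, $\sum_i\beta_i^2Y_i\le\log(e/\delta)$.

The number $N_{i,t}$ of values kept from witness $i$ is at most $Y_i$. On the event above, Cauchy–Schwarz gives, for all $t$,
$$\Big|\sum_iN_{i,t}\beta_i\Big|\le\sqrt{N_t\log(e/\delta)}.$$

Let $D_t$ be the sum of $\ell_s(j)-\mu-\beta_{I_s}$ over kept rounds $s\le t$. Given the past, $I_s$ and the presence of the edge, each term is centered and ranges over an interval of length one. Thus $\exp(\lambda D_t-\lambda^2N_t/8)$ is a supermartingale for every $\lambda$.

Apply Ville's inequality for both signs and for each possible value of $N_t$. With probability at least $1-\delta$, we get $|D_t|\le\sqrt{N_t\log(2T/\delta)/2}$ for all $t$. Adding the two bounds and dividing by $N_t$ proves the claim. □

### B.3. Proof of Corollary 1

By Theorem 4(a), it suffices to compute $\Gamma_T^M$. For $\varepsilon\ge\bar p$, we have $M_j^\varepsilon(n)=|n|$ and $C_M(\varepsilon)=1/\varepsilon$. For $\varepsilon<\bar p$,
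$$M_j^\varepsilon(n)=n_j+p\sum_{i\ne j}\min\{n_i,1/\bar p\}.$$

*Upper bound.* The bound $C_M(\varepsilon)\le K/\varepsilon$ gives the first term. The choice $\varepsilon=\max\{\bar p,T^{-1/2}\}$ gives the second.

If $\varepsilon^2\ge2\bar p/(pK)$, the allocation $n_i=1/((K-1)p\varepsilon^2)\le1/\bar p$ is feasible and costs at most $2/(p\varepsilon^2)$. Taking $\varepsilon=\max\{\sqrt{2\bar p/(pK)},(pT)^{-1/3}\}$ gives the third term. Whenever a chosen $\varepsilon$ exceeds one, we use $\Gamma_T^M\le T$ instead.

*Lower bound.* The claimed rate is at most $2T$, so it suffices to bound $\varepsilon T+C_M(\varepsilon)$ from below for each $\varepsilon$. For $\varepsilon\ge\bar p$, this quantity is at least $\max\{\bar pT,2\sqrt T\}$. For $\varepsilon<\bar p$, put $s=\bar p/(2p\varepsilon^2)$. Any set of at most $s$ witnesses other than $j$ contributes at most $1/(2\varepsilon^2)$ to $M_j^\varepsilon$.

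If $K-1\le s$, take $S=[K]$. Every $n_j$ must be at least $1/(2\varepsilon^2)$, so
$$C_M(\varepsilon)\ge K/(2\varepsilon).\tag{10}$$
Hence $\varepsilon T+C_M(\varepsilon)\ge\sqrt{2KT}$.

If $K-1>s$, then $\varepsilon\ge\sqrt{\bar p/(2pK)}$. Take $|S|=\lfloor s\rfloor+1$. Every $j\in S$ must satisfy $n_j+p\,n(S^c)\ge1/(2\varepsilon^2)$. So either $n(S^c)\ge1/(4p\varepsilon^2)$, or
$$\varepsilon\,n(S)\ge\frac{s}{4\varepsilon}\ge\frac1{8p\varepsilon^2}.$$
In both cases $C_M(\varepsilon)\ge1/(8p\varepsilon^2)$. Together with the bound on $\varepsilon$, this gives the third term up to a constant.

*Undirected graphs.* Singletons are handled by Lemma 1(ii). For $|S|=k\ge2$ and $j\in S$, take
$$w_i=\frac{x_i}{p(k-1)}\quad(i\in S\setminus\{j\}),\qquad w_j=1-\sum_{i\in S\setminus\{j\}}w_i.$$
By symmetry of the graph, $w_j$ is a function of $N_G(j)$. The bias is zero, and $\sum_i\mathbb E[w_i^2]\le2/(p(k-1))$. Spreading $4/(p\varepsilon^2)$ plays evenly over $S$ gives $v\le\varepsilon^2$. Hence $C(\varepsilon)\le4/(p\varepsilon)$ and $\Gamma_T\le4\sqrt{T/p}$. □

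For the trade-off stated in Section 5.2, take directed graphs with $p=1/2$. Inequality (10) and Lemma 4(ii) give $C(2\varepsilon)=\Omega(K/\varepsilon)$ whenever $\varepsilon\le c/\sqrt K$, for a small constant $c$. By Theorem 3(a), pseudo-regret at most $R\ge\sqrt T$ on independent instances forces worst-case pseudo-regret $\Omega(T\min\{K^{-1/2},K/R\})$. Substituting $K=\lceil T^{1/3}\rceil$ and $R=\widetilde O(\sqrt T)$ gives $\widetilde\Omega(T^{5/6})$.

### B.4. Proof of Theorem 5

*Upper bound.* We show that $C(\varepsilon)\le8r\,\varepsilon^{-1-2/r}$ for $\varepsilon\le1$. Let $s=|S|-1$. If $s<2r\varepsilon^{-2/r}$, Lemma 1(ii) suffices.

Otherwise, let $D=\binom sr\ge(s/r)^r\ge\varepsilon^{-2}$. Give $4/(D\varepsilon^2)$ plays to each action $(i,B)$ with $B\subseteq S$ and $|B|=r$. There are $r\binom{s+1}{r}\le2rD$ such actions, so the cost is at most $8r/\varepsilon$.

Fix $j\in S$. For $B\subseteq S\setminus\{j\}$ of size $r$, put $\chi_B=\prod_{k\in B}(1-2x_k)$ and
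$$w_{(i,B)}=\frac{1-\chi_B}{D}\cdot\frac{x_i}{\sum_{k\in B}x_k},$$
with value zero if the denominator vanishes. All other weights are zero.

Since $\chi_B=1$ when the denominator vanishes, we always have $\sum_{i\in B}w_{(i,B)}=(1-\chi_B)/D$. Thus $1-\sum_aw_a$ is the average of $D$ orthonormal functions, and $b(w)\le D^{-1/2}\le\varepsilon$. The weights are nonnegative, so $\sum_{i\in B}w_{(i,B)}^2\le4/D^2$. This gives $v(w,n)\le\varepsilon^2$.

Taking $\varepsilon=\sqrt r\,T^{-r/(2r+2)}$ gives $\Gamma_T\le9\sqrt r\,T^{(r+2)/(2r+2)}$. Lemma 1(ii) gives $\Gamma_T\le2\sqrt{KT}$.

*Lower bound.* We show that, for $\varepsilon\le1/2$,
$$C(\varepsilon)=\Omega\big(2^{-r}\min\{K,\varepsilon^{-2/r}\}/\varepsilon\big).\tag{11}$$
If $\varepsilon^{-2/r}<18$, this follows from Lemma 1(iii). Otherwise, take $|S|=\min\{K,\lfloor\varepsilon^{-2/r}/18\rfloor\}$. Since $r\ge2$, we have $|S|\le1/\varepsilon$.

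Suppose $n$ $\varepsilon$-spans $j\in S$ with weighting $w$. Let $x=(x_i)_{i\in S\setminus\{j\}}$, which is uniform on a Boolean cube, and let $g_a(x)=\mathbb E[w_a\mid x]$. Each $g_a$ depends on at most $r$ coordinates, so $g_a(0)^2\le2^r\,\mathbb E[w_a^2]$. Moreover, $g_a(0)=0$ if $i(a)\in S\setminus\{j\}$.

The polynomial $h=1-\sum_ag_a$ has degree at most $r$, and $\|h\|_1\le\varepsilon$. By hypercontractivity, such a polynomial satisfies $\|h\|_2\le3^r\|h\|_1$ (O'Donnell, 2014, Chapter 9). It has at most $|S|^r$ nonzero Fourier coefficients, so
$$|h(0)|\le|S|^{r/2}\|h\|_2\le(9|S|)^{r/2}\varepsilon\le2^{-r/2}\le\tfrac12.$$
Only actions that play $j$ or an expert outside $S$ contribute to $\sum_ag_a(0)$. By Cauchy–Schwarz,
$$\tfrac14\le\Big(\sum_ag_a(0)\Big)^2\le2^r\varepsilon^2\big(n(j)+n(S^c)\big).$$

If this holds for every $j\in S$, then either $n(S^c)$ or every $n(j)$, $j\in S$, is at least $2^{-r-3}\varepsilon^{-2}$. The cost is therefore at least $2^{-r-3}|S|/\varepsilon$, which proves (11).

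Finally, for all $\varepsilon>0$,
$$\varepsilon T+K/\varepsilon\ge2\sqrt{KT},\qquad\varepsilon T+\varepsilon^{-1-2/r}\ge T^{\frac{r+2}{2r+2}},$$
and $\varepsilon T\ge T/2$ when $\varepsilon>1/2$. Combining these with (11) gives the lower bound on $\Gamma_T$. □
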